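# A Counting Proof of Integrated Consistency Under Uniform Mixing, with Applications to Density Functionals

Claude

*Autonomous unpublished manuscript*

**Abstract**

Abdul-Al proved that the expected $L_1$ error of a kernel estimate of a bounded continuous density tends to zero for a class of stationary uniformly mixing sequences. We give a short proof which applies the definition of mixing to the level sets of the kernel. It uses no covariance inequality and no estimate of the variance of the kernel estimate. It requires summable mixing coefficients and bandwidths with $a_n\to0$, $na_n\to\infty$, and it allows any probability density as kernel. Under further conditions, we also treat estimates of the distribution function, its quantiles, the failure rate, and $\int\gamma f^2$ for bounded $\gamma$.

AMS Subject Classification: 62G05, 62G07

Keywords: Kernel estimate, integrated consistency, level sets, uniform mixing.

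## 1. Introduction

Consider a strictly stationary, uniformly mixing sequence $\{X_n\}$ with marginal density $f$ and distribution function $F$. Fix a Borel probability density $K$ and positive numbers $a_n\to0$, and put

$$f_n(x)=\frac1{na_n}\sum_{j=1}^nK\Big(\frac{x-X_j}{a_n}\Big).\tag{1.1}$$

Abdul-Al [1] studied four estimates derived from $f_n$:

$$F_n(x)=\int_{-\infty}^xf_n,\qquad F_n(\hat\xi_p)=p,\qquad r_n=\frac{f_n}{1-F_n},\qquad\theta_n=\int\gamma f_n^2.\tag{1.2}$$

Their targets are $F$, its $p$-th quantile $\xi_p$, the failure rate $r=f/(1-F)$, and $\theta=\int\gamma f^2$. The result which [1] singles out as central, and which we take as its main theorem, is its Theorem 3.1:

$$E\int|f_n(x)-f(x)|\,dx\to0.\tag{1.3}$$

There $f$ is bounded and continuous, $na_n\to\infty$, and the mixing coefficients satisfy $\sum\alpha^{1/2}(k)<\infty$. In addition, $K$ is bounded and symmetric with $|u|K(u)\to0$, and the pairs $(X_1,X_j)$ have bounded continuous densities. We prove (1.3) without these additional conditions, and with the weaker assumption $\sum\alpha(k)<\infty$.

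For independent observations, $L_1$ consistency is treated by Devroye and Wagner [6] and Devroye [5]; for dependent ones, see Györfi et al. [7]. The shortest earlier route to (1.3) known to us first establishes a covariance inequality for mixing variables [3, §20]. It then bounds $\operatorname{Var}f_n(x)$, and finally passes to the integral by Scheffé's argument [11]. Moment inequalities also underlie the bounds of Viennet [13] and of Dedecker and Merlevède [4]. The latter obtain $L_1$ rates under weaker dependence, for kernels of bounded variation and under moment conditions.

Our proof dispenses with both the covariance inequality and $\operatorname{Var}f_n(x)$. For an indicator kernel the estimate is a count, whose variance is bounded by the definition of mixing itself. Every kernel is an integral of indicators, and the $L_1$ error passes through this integral by the triangle inequality. Indicator kernels also appear in [5], where they are reached by approximation. We use the classical layer-cake identity instead, and we keep Scheffé's argument.

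The complete proof of (1.3) consists of Lemma 2.1 and Theorem 3.1. The rest of Sections 3–6 treats the four estimates in (1.2), and notes where statements of [1] need correction.

## 2. Preliminaries

Write $\sigma(a,b)$ for the $\sigma$-field of the variables $X_j$, $a\le j\le b$. Uniform mixing means that there are numbers $\alpha(k)\to0$ with

$$|P(A\cap A')-P(A)P(A')|\le\alpha(k)P(A)\tag{2.1}$$

for all $m,k\ge1$, $A\in\sigma(1,m)$ and $A'\in\sigma(m+k,\infty)$. **Throughout the paper** we assume the setting of (1.1) and

$$C=1+2\sum_{k\ge1}\alpha(k)<\infty.\tag{2.2}$$

For a Borel set $B$, let $|B|$ be its Lebesgue measure and $N(B)$ the number of $j\le n$ with $X_j\in B$.

**Lemma 2.1.** $\operatorname{Var}N(B)\le C\,EN(B)$.

**Proof.** Put $q=P(X_1\in B)$. Each indicator $1_B(X_j)$ has variance at most $q$. By (2.1), two of them at lag $k$ have covariance at most $\alpha(k)q$. Summing gives $Cnq$. ∎

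The next two lemmas serve only the applications and play no part in the proof of (1.3). They are of a known type, and are proved in Section 7.

**Lemma 2.2.** Let $h_n$ be real Borel functions such that

(i) $b_n=\sup|h_n|\to0$ and $nb_nE|h_n(X_1)|=O(1)$, and

(ii) $n\operatorname{Cov}[h_n(X_1),h_n(X_{1+k})]\to c_k$ for each $k\ge0$.

Put $T_n=\sum_{j\le n}h_n(X_j)$ and $\tau^2=c_0+2\sum_{k\ge1}c_k$. Then $\operatorname{Var}T_n\to\tau^2$ and $T_n-ET_n\xrightarrow{D}\mathcal N(0,\tau^2)$.

**Lemma 2.3.** Suppose that

(i) $f$ is uniformly continuous,

(ii) $K$ is continuous and its Fourier transform $\hat K$ is integrable, and

(iii) $\sum(na_n^2)^{-2}<\infty$.

Then $\sup_x|f_n(x)-f(x)|\to0$ almost surely.

## 3. Estimation of the Distribution Function

We begin with the main theorem.

**Theorem 3.1.** Suppose that

(i) $f$ is bounded and continuous, and

(ii) $na_n\to\infty$.

Then $E\int|f_n(x)-f(x)|\,dx\to0$.

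**Proof.** For a Borel set $S$ with $|S|<\infty$, put

$$g_{n,S}(x)=\frac{N(x-a_nS)}{na_n},\qquad D_n(S)=E\int\big|g_{n,S}(x)-|S|f(x)\big|\,dx.$$

By bounded convergence and Lemma 2.1,

$$Eg_{n,S}(x)=\int_Sf(x-a_nu)\,du\to|S|f(x),\qquad\operatorname{Var}g_{n,S}(x)\le\frac{C\,Eg_{n,S}(x)}{na_n}\to0.\tag{3.1}$$

The nonnegative functions $g_{n,S}$ and $|S|f$ both have integral $|S|$. Hence

$$D_n(S)=2\int E\big(|S|f(x)-g_{n,S}(x)\big)^+dx.$$

The integrand is at most $|S|f(x)$, and it tends to zero by (3.1). Thus

$$D_n(S)\le2|S|\qquad\text{and}\qquad D_n(S)\to0.\tag{3.2}$$

Now let $S_t=\{u:K(u)>t\}$ for $t>0$. Since $K=\int_0^\infty1_{S_t}\,dt$,

$$f_n=\int_0^\infty g_{n,S_t}\,dt,\qquad\int_0^\infty|S_t|\,dt=1.\tag{3.3}$$

The triangle inequality, (3.2) and dominated convergence give

$$E\int|f_n-f|\le\int_0^\infty D_n(S_t)\,dt\to0.\qquad∎$$

**Remark.** The variance of $f_n(x)$ need not even be finite. For $K(u)=\frac14|u|^{-1/2}$ on $0<|u|\le1$, it is infinite wherever $f(x)>0$.

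Condition (i) can also be removed. For any density $f$, continuity of translation gives $Eg_{n,S}\to|S|f$ in $L_1$. Every subsequence therefore has a further subsequence along which (3.1) holds almost everywhere, and this suffices for (3.2).

The next two theorems need only the standing assumptions.

**Theorem 3.2.** We have $EF_n\to F$ uniformly, $\operatorname{Var}F_n(x)\le C/n$, and $\sup_x|F_n(x)-F(x)|\to0$ almost surely.

**Proof.** Let $G_n(x)=N((-\infty,x])/n$. Then

$$F_n(x)=\int G_n(x-a_nu)K(u)\,du,\qquad EF_n(x)=\int F(x-a_nu)K(u)\,du.\tag{3.4}$$

Uniform continuity of $F$ gives the first assertion. Lemma 2.1 gives $\operatorname{Var}G_n(x)\le C/n$, and the second follows by Jensen's inequality.

By Chebyshev's inequality and the Borel–Cantelli lemma, $G_{m^2}(x)\to F(x)$ almost surely. Since $nG_n(x)$ is nondecreasing in $n$, the whole sequence converges. Convergence at rational $x$, monotonicity in $x$ and continuity of $F$ give $\sup|G_n-F|\to0$ almost surely. Finally, (3.4) shows that $\sup|F_n-EF_n|\le\sup|G_n-F|$. ∎

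Define

$$\tau^2(x)=F(x)(1-F(x))+2\sum_{k\ge1}\big[P(X_1\le x,\,X_{1+k}\le x)-F^2(x)\big].$$

**Theorem 3.3.** If $x_n\to x$, then $n\operatorname{Var}F_n(x_n)\to\tau^2(x)$ and

$$\sqrt n\,[F_n(x_n)-EF_n(x_n)]\xrightarrow{D}\mathcal N(0,\tau^2(x)).$$

**Proof.** Take $h_n(y)=n^{-1/2}\int_{-\infty}^{(x_n-y)/a_n}K$ in Lemma 2.2. Its conditions hold because $0\le\sqrt n\,h_n\le1$ and $\sqrt n\,h_n(y)\to1_{\{y\le x\}}$ for $y\ne x$. ∎

When $\tau(x)>0$, dividing by the standard deviation gives the standard normal limit in [1, Theorem 3.4]. The hypothesis $\operatorname{Var}F_n(x)>0$ printed there is insufficient. Take independent observations, $f(u)=K(u)=(1-|u|)^+$ and $a_n=1/n$. Then $\operatorname{Var}F_n(1)>0$, but $P(F_n(1)=1)=(1-a_n^2/2)^n\to1$.

## 4. Estimation of Quantiles

Let $0<p<1$, and suppose that $F(\xi_p)=p$ has a unique solution. Let $\hat\xi_p$ be any measurable solution of $F_n(\hat\xi_p)=p$. By monotonicity,

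$$\{F_n(x)>p\}\subseteq\{\hat\xi_p\le x\}\subseteq\{F_n(x)\ge p\}.\tag{4.1}$$

We use these inclusions as is customary for sample quantiles [12, §2.3]. No uniform convergence of $f_n$ is then needed.

**Theorem 4.1.** $\hat\xi_p\to\xi_p$ almost surely.

**Proof.** For $\varepsilon>0$ we have $F(\xi_p-\varepsilon)<p<F(\xi_p+\varepsilon)$. Apply Theorem 3.2 and (4.1). ∎

**Theorem 4.2.** Suppose that

(i) $K$ is symmetric with finite second moment,

(ii) $f$ has a bounded derivative and $f(\xi_p)>0$, and

(iii) $na_n^4\to0$.

Then $\sqrt n\,f(\xi_p)(\hat\xi_p-\xi_p)\xrightarrow{D}\mathcal N(0,\tau^2(\xi_p))$.

**Proof.** Taylor's formula in (3.4) gives

$$\sup|EF_n-F|=O(a_n^2).\tag{4.2}$$

Fix $y\ne0$ and put $x_n=\xi_p+y/(\sqrt n\,f(\xi_p))$. Then $\sqrt n\,[EF_n(x_n)-p]\to y$. By Theorem 3.3, $\sqrt n\,[F_n(x_n)-p]$ converges in law to $y-Z$, where $Z\sim\mathcal N(0,\tau^2(\xi_p))$. This limit has no atom at zero, so (4.1) gives $P(\hat\xi_p\le x_n)\to P(Z\le y)$. ∎

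## 5. Estimation of the Failure Rate

**Theorem 5.1.** Under the conditions of Lemma 2.3, if $F(b)<1$, then $\sup_{x\le b}|r_n(x)-r(x)|\to0$ almost surely.

**Proof.** Almost surely $f_n\to f$ and $F_n\to F$ uniformly. A uniformly continuous density is bounded, and $1-F\ge1-F(b)>0$ on $(-\infty,b]$. ∎

Theorem 5.2 of [1] states uniform continuity only on an interval. Its proof invokes a lemma which requires it on the whole line, as we do.

**Theorem 5.2.** Let $F(x)<1$, and suppose that

(i) $K$ is bounded and symmetric with finite second moment,

(ii) $f$ is bounded and has a bounded second derivative,

(iii) each pair $(X_1,X_{1+k})$, $k\ge1$, has a bounded density, and

(iv) $na_n\to\infty$ and $na_n^5\to0$.

Then

$$\sqrt{na_n}\,(1-F(x))\,[r_n(x)-r(x)]\xrightarrow{D}\mathcal N\Big(0,\;f(x)\int K^2\Big).$$

**Proof.** Take $h_n(y)=(na_n)^{-1/2}K((x-y)/a_n)$ in Lemma 2.2. Here $b_n=O((na_n)^{-1/2})$, $Eh_n(X_1)=O((a_n/n)^{1/2})$ and $c_0=f(x)\int K^2$. For fixed $k\ge1$, the covariance at lag $k$ is $O(a_n/n)$ by (iii), so $c_k=0$. Taylor's formula gives $Ef_n(x)-f(x)=O(a_n^2)$. Hence $\sqrt{na_n}\,[f_n(x)-f(x)]$ has the stated limit.

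On the event $F_n(x)<1$, whose probability tends to one, we have at $x$

$$(1-F)(r_n-r)=(f_n-f)+r_n(F_n-F).$$

Condition (ii) makes $f'$ bounded, so (4.2) holds. Together with Theorem 3.2, it shows that the last term is $O_P(n^{-1/2}+a_n^2)=o_P((na_n)^{-1/2})$. ∎

Theorem 5.3 of [1] prints $na_n^5\to\infty$, but its proof uses $na_n^5\to0$.

## 6. Estimation of the Functional $\int\gamma f^2$

**Theorem 6.1.** Let $\gamma$ be bounded and measurable.

(a) If $K$ is bounded, $f\in L_2$ and $na_n\to\infty$, then $E|\theta_n-\theta|\to0$.

(b) Under the conditions of Lemma 2.3, $\theta_n\to\theta$ almost surely.

**Proof.** Put $d_n=\|f_n-f\|_2$. Then $|\theta_n-\theta|\le\sup|\gamma|\,(d_n^2+2\|f\|_2d_n)$.

For (a), let $M=\sup K$. By (3.3), the Cauchy–Schwarz inequality and Lemma 2.1,

$$\operatorname{Var}f_n(x)\le M\int_0^M\operatorname{Var}g_{n,S_t}(x)\,dt\le\frac{CM}{na_n}Ef_n(x).$$

Thus $Ed_n^2\le CM/(na_n)+\|Ef_n-f\|_2^2$. This tends to zero by continuity of translation in $L_2$.

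For (b), use $d_n^2\le2\sup|f_n-f|$. ∎

Theorems 6.1–6.3 of [1] admit unbounded $\gamma$ under integrability conditions, but they are false in that generality. Take independent observations, $f(u)=K(u)=(1-|u|)^+$ and $a_n=n^{-1/5}$. Let $\gamma(x)=1/(x-1)$ for $x>1$, and $\gamma(x)=0$ otherwise. Then $\gamma f=\gamma K^2=0$, the hypotheses of all three theorems hold, and $\theta=0$. However, if some $X_j\in(1-a_n,1]$, the continuous function $f_n$ is positive at $1$, so $\theta_n=\infty$. This event has probability $1-(1-a_n^2/2)^n\to1$.

## 7. Proofs of the Auxiliary Lemmas

Both proofs use the telescoping familiar from Lindeberg's method for dependent variables; see Rio [10], Bardet et al. [2] and Neumann [8]. The Fourier step in the second is due to Parzen [9].

For complex variables write $\operatorname{Cov}(U,V)=EUV-EU\,EV$. Let $U$ be integrable and $\sigma(1,m)$-measurable, and let $V$ be bounded and $\sigma(m+k,\infty)$-measurable. We need the standard bound

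$$|\operatorname{Cov}(U,V)|\le16\,\alpha(k)\,E|U|\,\sup|V|.\tag{7.1}$$

For $U,V\ge0$ it holds with constant $1$: apply (2.1) to $\{U>u\}$ and $\{V>v\}$, and integrate over $u>0$ and $0<v<\sup V$. In general, split each variable into four nonnegative parts.

**Proof of Lemma 2.2.** Centering preserves the hypotheses, so let $Eh_n(X_1)=0$. Write $Y_j=h_n(X_j)$ and $e_n=E|Y_1|$. Then $e_nb_n=O(1/n)$ and $e_nb_n^2=o(1/n)$. By (7.1), $n\operatorname{Cov}(Y_1,Y_{1+k})=O(\alpha(k))$ uniformly in $n$. Hence $c_k=O(\alpha(k))$, and $\operatorname{Var}T_n\to\tau^2$ by dominated convergence.

Fix a real $t$ and put

$$Z_j=e^{itY_j}-1,\qquad W_j=e^{it(Y_1+\dots+Y_j)}=1+\sum_{l=1}^jW_{l-1}Z_l,\qquad m_j=EW_j,$$

with $W_0=1$. Applying (7.1) to each term of the sum gives, for bounded $\sigma(j+1,\infty)$-measurable $V$,

$$\operatorname{Cov}(W_j,V)=O(e_n\sup|V|).\tag{7.2}$$

Define $\Gamma_{j,k}=\operatorname{Cov}(W_{j-k-1}Z_{j-k},Z_j)$ for $k<j$, and $\Gamma_{j,k}=0$ otherwise. The same sum gives

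$$m_j-m_{j-1}=m_{j-1}EZ_1+\sum_{k\ge1}\Gamma_{j,k}.\tag{7.3}$$

Taylor's formula, with remainders $O(e_nb_n^2)$, shows that for fixed $k\ge1$

$$EZ_1=-\frac{t^2c_0}{2n}+o(1/n),\qquad\operatorname{Cov}(Z_1,Z_{1+k})=-\frac{t^2c_k}n+o(1/n).$$

Apply (7.2) to $W_{j-k-1}$ and $V=Z_{j-k}(Z_j-EZ_j)$, and note that $|m_{j-k-1}-m_{j-1}|\le k|t|b_n$. We obtain $\Gamma_{j,k}=-t^2c_km_{j-1}/n+o(1/n)$, uniformly in $k<j\le n$. Therefore

$$\sum_{j=1}^n\Big|\Gamma_{j,k}+\frac{t^2c_k}nm_{j-1}\Big|$$

tends to zero for each $k$. By (7.1) it is also $O(\alpha(k))$ uniformly in $n$, so its sum over $k$ tends to zero.

Put $\lambda_n=1-t^2\tau^2/(2n)$, which lies in $[0,1]$ for large $n$. By (7.3),

$$|m_n-\lambda_n^n|\le\sum_{j=1}^n|m_j-\lambda_nm_{j-1}|\to0.$$

Thus $m_n\to e^{-t^2\tau^2/2}$. ∎

**Proof of Lemma 2.3.** Let $Y_j=h(X_j)$ be real and centered, with $|h|\le2$, and put $R_j=Y_1+\dots+Y_j$. The constants in the following moment bounds depend only on $C$. By (7.1), $ER_j^2=O(j)$. Since $|R_l^3-R_{l-1}^3|=O(1+R_{l-1}^2)$, a second use of (7.1) gives

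$$E[R_{j-1}^3Y_j]=\sum_{l<j}\operatorname{Cov}(R_l^3-R_{l-1}^3,\,Y_j)=O(j).$$

Expanding $(R_{j-1}+Y_j)^4$ yields $ER_j^4-ER_{j-1}^4=O(j)$. Hence $ER_n^4=O(n^2)$.

Let $\psi_n(t)=n^{-1}\sum_{j\le n}(e^{itX_j}-Ee^{itX_j})$. Applying this bound to the real and imaginary parts gives $E|\psi_n(t)|^4=O(n^{-2})$, uniformly in $t$. By Fourier inversion,

$$\sup|f_n-Ef_n|\le\frac1{2\pi}\int|\hat K(a_nt)|\,|\psi_n(t)|\,dt.$$

By Minkowski's inequality, the right side has fourth moment $O((na_n^2)^{-2})$. This is summable, so the left side tends to zero almost surely. Finally, $Ef_n\to f$ uniformly, because $f$ is bounded and uniformly continuous. ∎
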